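# Topology Inference from On/Off Signals: Anonymous Markov Chains under Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the transition matrix shared by $k$ anonymous Markov chains on $n$ nodes, seeing only which nodes are occupied at each step. Martin, Pryer and Zanetti proposed this model for wireless topology inference. Their operator norm guarantee needs the number of chains at every node, and an observation time proportional to $k^3$. We give an estimator that needs neither these counts nor the value of $k$. It replaces $k^3$ by $((e^\rho-1)/\rho)^2$, where $\rho$ is the mean number of chains at the busiest node. This factor is bounded when $\rho\le1$, and we prove that no estimator can avoid it. A second guarantee replaces the spectral gap by a quantity bounded by the hitting time for lazy reversible chains. On a planar grid, this reduces the dependence on $n$ from quadratic to nearly linear.

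## I. INTRODUCTION

A passive listener can often tell which devices of a wireless network are transmitting, but not whom they are addressing. The links must then be deduced from the timing of transmissions, commonly through Granger causality or transfer entropy [2], [3].

Martin, Pryer and Zanetti [1] gave a model in which such inference can be analysed. Traffic consists of $k$ independent stationary Markov chains with transition matrix $P$, and a node transmits when a chain visits it. They estimate $P$ to operator norm error $\epsilon$, with probability $1-1/n$, once the observation time satisfies
$$T>Ck^3\,\epsilon^{-2}\ln(kn)\,\lambda(P)^{-1}\frac{\pi^\star}{\pi_\star^2}.\tag{1}$$
Here $\lambda(P)$ is the spectral gap, and $\pi_\star,\pi^\star$ are the smallest and largest stationary probabilities.

Two difficulties arise in a congested network. First, the bound grows like $k^3$. Second, their estimator uses the *number* of chains at each node, whereas a sensor reports only whether the node is active. They therefore regard their theorem as realistic only when chains rarely meet, which for a uniform stationary distribution means $k\ll\sqrt n$.

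### A. Our Contribution

We work directly with the on/off record. Define the *load* and the *congestion factor* by
$$\rho=k\pi^\star,\qquad \kappa=\frac{e^\rho-1}{\rho}.$$

Our main theorem replaces $k^3$ in (1) by $\kappa^2$, without access to counts or to $k$. For a uniform stationary distribution, the guarantee is thus the same for $n$ chains as for one, up to a constant.

We then prove a lower bound with the same factor $\kappa^2$. For rapidly mixing chains with uniform stationary distribution, and small $\epsilon$, the optimal observation time is $\kappa^2n/\epsilon^2$ up to a factor $\ln n$.

We also improve the dependence on mixing. For lazy reversible chains at bounded load, the maximal hitting time can replace $1/(\lambda(P)\pi_\star)$, at the cost of logarithmic factors.

### B. Related Work

The closest work is [1], whose model we adopt. Bernstein and Sheldon [4] proved consistency of a moment estimator from noisy counts, assuming that the conditional mean of the data is linear in the counts. On/off data violate this assumption. Gupta et al. [5] recover the routing matrix of an infinite-server network, also from counts.

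For a single observed trajectory, Wolfer and Kontorovich [6] give bounds in terms of spectral quantities, and Chan et al. [7] in terms of cover times. Bensimon et al. [8] dispense with mixing parameters under a Rényi loss. In that setting every transition is visible.

Extracting parameters from the probability that one or two sites are empty is a classical idea, used for coverage processes [9] and infinite-server queues [10]. Our estimate of $k$ is akin to linear counting [11]. The contribution here is a finite-sample operator norm analysis of such an inversion, together with its optimality. We know of no earlier result of either kind for on/off data.

### C. Organisation

Section II gives the model and Section III the estimator. Section IV states the results, which Section V illustrates. Section VI lists open questions, and Section VII contains the proofs.

## II. PROBLEM SETUP

Let $V$ be a set of $n$ nodes, and let $P$ be an irreducible transition matrix on $V$ with stationary distribution $\pi$. We write $\pi_u=\pi(u)$ and $D=\operatorname{diag}(\pi)$. The chains $X^{(1)},\dots,X^{(k)}$ are independent, follow $P$, and start from $\pi$.

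Let $S_t(u)$ be the number of chains at $u$ at time $t$. We observe only the *silence indicators*
$$Z_t(u)=\mathbb 1\{S_t(u)=0\},\qquad u\in V,\quad 1\le t\le T+1.$$
Neither $P$, $\pi$ nor $k$ is known.

Except in Corollary 4, we assume
$$k(\pi^\star)^2\le 1/9.\tag{2}$$
For uniform $\pi$ this allows $k\le n^2/9$. The condition $k\ll1/\|\pi\|_2$ of [1] implies both (2) and $\rho\ll1$.

Let $\|\cdot\|$ denote the operator norm, and put $\|A\|_\pi=\|D^{1/2}AD^{-1/2}\|$. Then $\|A\|\le\sqrt{\pi^\star/\pi_\star}\,\|A\|_\pi$. The spectral gap is $\lambda=\lambda(P)=1-\sigma_2^2$, where $\sigma_2$ is the second singular value of $P$ on $L^2(\pi)$.

## III. ESTIMATION PROCEDURE

A node is silent exactly when all $k$ chains avoid it. By independence,
$$q(u):=\mathbb E Z_t(u)=(1-\pi_u)^k,$$
$$q(u,v):=\mathbb E[Z_t(u)Z_{t+1}(v)]=\big(1-\pi_u-\pi_v+\pi_uP(u,v)\big)^k.$$
Therefore
$$R(u,v):=\frac{q(u,v)}{q(u)q(v)}=(1+c(u,v))^k,\qquad c(u,v):=\frac{\pi_u(P(u,v)-\pi_v)}{(1-\pi_u)(1-\pi_v)}.\tag{3}$$

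We invert these identities. Let $\hat q(u)$, $\hat q'(v)$ and $\hat q(u,v)$ be the averages over $1\le t\le T$ of $Z_t(u)$, $Z_{t+1}(v)$ and $Z_t(u)Z_{t+1}(v)$, respectively. Set
$$\hat R(u,v)=\frac{\hat q(u,v)}{\hat q(u)\hat q'(v)}.$$
Let $\hat k>0$ solve
$$\sum_{u\in V}\big(1-\hat q(u)^{1/\hat k}\big)=1.\tag{4}$$
The solution is unique when every $\hat q(u)\in(0,1)$, because the left side decreases from $n$ to $0$. Put $\hat\pi_u=1-\hat q(u)^{1/\hat k}$ and
$$\hat P(u,v)=\hat\pi_v+\frac{(1-\hat\pi_u)(1-\hat\pi_v)}{\hat\pi_u}\Big(\hat R(u,v)^{1/\hat k}-1\Big).$$
If any of these quantities is undefined, output $\hat P=0$.

The procedure has no tuning parameters. Its averages can be maintained online in total time $O(n^2T)$, and (4) is solved by bisection.

## IV. THEORETICAL GUARANTEES

Throughout, $C$ and $c_0$ denote positive universal constants, which may change between occurrences.

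**Theorem 1.** *Let $0<\delta\le1/2$ and $0<\epsilon\le1/(1+\rho)$. Suppose that $\lambda>0$ and*
$$T\ge C\kappa^2\,\epsilon^{-2}\ln(n/\delta)\,\lambda^{-1}\Big(n+\frac{\epsilon+1/k}{\pi_\star}\Big).$$
*Then, with probability at least $1-\delta$, we have $\|\hat P-P\|_\pi\le\epsilon$ and $|\hat k-k|\le\epsilon k$.*

To compare with (1), use accuracy $\epsilon\sqrt{\pi_\star/\pi^\star}$ and note that $n\le1/\pi_\star$. We obtain $\|\hat P-P\|\le\epsilon$, with probability at least $1-1/n$, whenever
$$T\ge C\kappa^2\,\epsilon^{-2}\ln(n)\,\lambda^{-1}\frac{\pi^\star}{\pi_\star^2}.$$
If $\rho\le1$, then $\kappa<2$ and every $\epsilon\in(0,1/2)$ is allowed. In this range the dependence on $k$ disappears.

The gap can be pessimistic for networks laid out in the plane. For aperiodic $P$, let $t_{\rm mix}$ be the total variation mixing time with threshold $1/4$, and define
$$g_u=\sum_{s\ge0}|P^s(u,u)-\pi_u|,\qquad \tau=t_{\rm mix}+\sum_ug_u+\max_u\frac{g_u}{k\pi_u}.$$

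**Theorem 2.** *For aperiodic $P$, and $\delta,\epsilon$ as above, the conclusion of Theorem 1 also holds whenever*
$$T\ge C\kappa^4\,\epsilon^{-2}\,\tau\ln^5(kT/\delta).$$

We always have $\tau=O(1/(\lambda\pi_\star))$, since $g_u\le2/\lambda$ and $t_{\rm mix}=O(\lambda^{-1}\ln(1/\pi_\star))$. Suppose that $P$ is reversible and lazy, meaning $P(u,u)\ge1/2$ for all $u$. Then $g_u/\pi_u$ is the expected time to hit $u$ from stationarity, and $t_{\rm mix}=O(t_{\rm hit})$, where $t_{\rm hit}$ is the maximal expected hitting time [12, Ch. 10]. Hence $\tau=O(t_{\rm hit})$.

The next theorem shows that $\kappa^2$ is the true cost of congestion.

**Theorem 3.** *Let $n\ge128$ be a multiple of $4$, let $1\le k\le n^2/9$ and $0<\epsilon\le1/20$, and put $\rho=k/n$. Suppose that an estimator, given $k$ and the on/off record, has operator norm error at most $\epsilon$ with probability at least $1/2$ for every $P$ with uniform $\pi$ and $\lambda\ge1/2$. Then*
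$$T\ge c_0\kappa^2\,\frac n{\epsilon^2}.$$

For this class and $\epsilon\le\min\{1/20,1/(1+\rho)\}$, Theorems 1 and 3 differ by $O(\ln n)$, uniformly in $k$.

We prove Theorems 1 and 2 in a slightly more general form. If $k$ is known, it is enough to monitor a subset $U\subseteq V$ and set $\hat k=k$. The conclusions then concern the $U\times U$ submatrix of $P$. In this form $n=|U|$, and all sums and extrema over nodes, including those defining $\pi_\star$, $\pi^\star$ and $\rho$, are taken over $U$.

This form yields an improvement of (1) at every load, in the observation model of [1].

**Corollary 4.** *Suppose that the counts $S_t(u)$ are observed, and drop assumption (2). Given any $r\in[\max\{1,\rho\},k]$ and $\epsilon\in(0,1/2)$, there is an estimator with operator norm error at most $\epsilon$, with probability at least $1-1/n$, whenever*
$$T\ge Cr^2\epsilon^{-2}\ln(n)\,\lambda^{-1}\pi^\star/\pi_\star^2.$$

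The choice $r=k$ is always available and needs no knowledge of $\pi$.

## V. EXAMPLES

The following comparisons are analytic; we report no simulations. We fix $\epsilon\le1/20$.

### A. A rapidly mixing network

Let $\pi$ be uniform and $\lambda\ge1/2$. For $k\le n$, bound (1) is of order $k^3n\ln n$, whereas $O(n\ln n)$ on/off observations suffice.

For $k=\alpha n\ln n$ with fixed $\alpha>0$, the optimal observation time is $n^{1+2\alpha+o(1)}$. The upper bound follows from Theorem 1 with accuracy $1/(1+\rho)$. Once $k/(n\ln n)\to\infty$, within the range (2), no polynomial observation time suffices.

The estimator of [1] cannot simply be run on the on/off record. Suppose that all entries of $P$ equal $1/n$ and $k=n$. With counts replaced by indicators, it converges to $(1-(1-1/n)^n)P$, so its error stays near $1/e$.

### B. Grids and paths

For the lazy walk on a $\sqrt n\times\sqrt n$ grid, $\pi^\star/\pi_\star\le2$, $\lambda^{-1}=\Theta(n)$ and $t_{\rm hit}=O(n\ln n)$ [12]. For $k\le n$, bound (1) is of order $k^3n^2\ln n$, while Theorem 2 gives $O(n\ln^6n)$.

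On a path, the corresponding bounds are $k^3n^3\ln n$ and $O(n^2\ln^5n)$.

## VI. CONCLUSION AND FUTURE WORK

Collisions between chains cost only a constant factor while the load is bounded. Beyond that point they cost a factor of order $e^{2\rho}/\rho^2$, whatever estimator is used.

Several gaps remain. Our lower bound concerns uniform $\pi$ and a constant spectral gap, so we do not claim that the dependence on $\lambda$, $\tau$ or $\pi$ is optimal. A factor $\ln n$ separates Theorems 1 and 3. It would also be useful to allow variable delays between transmissions.

## VII. PROOFS

We first reduce the estimation error to the deviations of four empirical averages. We then bound these deviations in two ways, obtaining Theorems 1 and 2. The lower bound comes last.

In Sections VII-A to VII-D, the nodes $u,v$ range over the monitored set $U$. The symbol $\circ$ denotes the entrywise product, and all constants in $O(\cdot)$ are universal. We repeatedly use that $\|A\|\le\|B\|$ when $|A|\le B$ entrywise.

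### A. Preliminaries

Define
$$s_u=\sqrt{1/q(u)-1},\qquad \xi_t(u)=\frac{Z_t(u)/q(u)-1}{s_u}.$$
The variable $\xi_t(u)$ has mean zero and variance one. It equals $s_u$ when $u$ is silent, and $-1/s_u$ otherwise.

By (2), $\pi_u\le1/3$. Thus $k\pi_u\le-\ln q(u)\le k\pi_u+k\pi_u^2$, with $k\pi_u^2\le\min\{1/9,k\pi_u/3\}$. It follows that
$$k\pi_u\le s_u^2\le2(e^{k\pi_u}-1)\le2\kappa k\pi_u.\tag{5}$$
Consequently,
$$\xi_t(u)^2\le\frac{Z_t(u)}{q(u)}+\frac{S_t(u)}{k\pi_u},\qquad \|\xi_t\|^2\le2n\kappa\rho+\frac1{\pi_\star}.\tag{6}$$

With $c$ and $R$ as in (3), define entrywise
$$\Gamma=\frac{1+c}{R}=R^{1/k-1},\qquad G(u,v)=\frac{c(u,v)}{\sqrt{\pi_u\pi_v}}.$$
We have $-1/(4k)\le c\le3/4$, and so $R\ge1+kc\ge3/4$. If $c\ge0$, then $1-1/R\le\ln R\le kc$. If $c<0$, then $1-R\le k|c|\le1/4$. Since $\Gamma$ lies between $1$ and $1/R$, we obtain
$$0<\Gamma\le\frac2R\le3,\qquad |\Gamma-1|\le\frac{|R-1|}R\le\frac43\min\{1,k|c|\}.\tag{7}$$
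Finally, $|G|\le\frac94(D^{1/2}PD^{-1/2}+\sqrt\pi\sqrt\pi^{\,T})$ entrywise. Both matrices on the right have norm at most one, so
$$\big\||G|\big\|\le9/2.\tag{8}$$

### B. From frequencies to transition probabilities

Let
$$a=\frac1T\sum_{t=1}^T\xi_t,\qquad b=\frac1T\sum_{t=1}^T\xi_{t+1},\qquad H=\frac1T\sum_{t=1}^T\xi_t\xi_{t+1}^T-\mathbb E[\xi_1\xi_2^T],$$
and put
$$\eta=\kappa\max\Big\{\|a\|,\ \|b\|,\ \max_u\frac{|a(u)|}{s_u},\ \|\Gamma\circ H\|\Big\}.$$

**Lemma 5.** *If $\eta\le c_0/(1+\rho)$ for a small enough $c_0$, then $\|\hat P-P\|_\pi=O(\eta)$ and $\hat k=(1+O(\eta))k$.*

*Proof.* We begin with the marginals. By definition,
$$\hat q(u)=q(u)(1+s_ua(u)),\qquad \hat q'(v)=q(v)(1+s_vb(v)).$$
Since $\rho\le2\kappa$, (5) gives $s_u\le2\kappa$, so both correction factors are $1+O(\eta)$. Moreover,
$$|s_ua(u)|\le s_u^2\eta/\kappa\le2\eta k\pi_u\le2\eta|\ln q(u)|.$$
Hence $\ln\hat q(u)/\ln q(u)\in[1-4\eta,1+4\eta]$ for every $u$, and the estimator is well defined.

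If $U=V$, the left side of (4) is at least one at $(1-4\eta)k$ and at most one at $(1+4\eta)k$. So $\hat k=(1+O(\eta))k$, which also holds trivially when $k$ is known. It follows that $\ln(1-\hat\pi_u)=(1+O(\eta))\ln(1-\pi_u)$, and therefore
$$\hat\pi_u=(1+O(\eta))\pi_u,\qquad 1-\hat\pi_u=(1+O(\eta))(1-\pi_u).\tag{9}$$

Next we expand $\hat R$. Fix $(u,v)$, omit it from the notation, and put $\alpha=q(u)q(v)/(\hat q(u)\hat q'(v))=1+O(\eta)$. Direct substitution gives
$$\hat R-1=\alpha\big(R-1+s_us_v(H-a(u)b(v))\big).$$
Define
$$z=\alpha s_us_v\Gamma\cdot(H-a(u)b(v)),\qquad W(u,v)=\frac z{k\sqrt{\pi_u\pi_v}}.$$
The matrix $W$ is $\Gamma\circ(H-ab^T)$ multiplied on each side by a diagonal matrix of norm $O(\sqrt\kappa)$. Bounding by the Frobenius norm gives $\|\Gamma\circ ab^T\|\le3\|a\|\|b\|$. Thus $\|W\|=O(\eta)$, and $|z|\le\rho\|W\|=O(c_0)$.

We can now write $\hat R=R(1+x)$, where by (7)
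$$x=\frac z{1+c}+(\alpha-1)\frac{R-1}R=\frac z{1+c}+O(\eta\min\{1,k|c|\}).$$
In particular $x=O(c_0)$. Let $w=\hat R^{1/k}-1=(1+c)(1+x)^{1/k}-1$. Taylor expansion gives
$$kw=kc+(1+c)x+O(x^2)=kc+z+O(\eta k|c|+z^2).$$
Also $w=c+O(|x|/k)\in[-1/2,1]$, and $kw^2=O(k|c|+z^2)$.

Put $j=k/\hat k$. The function $y\mapsto((1+y)^j-1)/j-y$ vanishes at zero together with its derivative. Its second derivative is $O(|j-1|)=O(\eta)$ on $[-1/2,1]$. Therefore
$$\hat k(\hat R^{1/\hat k}-1)=kw+O(\eta kw^2)=kc+z+O(\eta k|c|+z^2).$$

Let $\hat G(u,v)$ be the left side divided by $k\sqrt{\pi_u\pi_v}$. We have shown that, entrywise,
$$|\hat G-G-W|\le C(\eta|G|+\rho\,W\circ W).$$
Every row and column sum of $W\circ W$ is at most $\|W\|^2$, so $\|W\circ W\|\le\|W\|^2$. With (8), this yields $\|\hat G-G\|=O(\eta+\rho\eta^2)=O(\eta)$.

Finally,
$$\sqrt{\pi_u/\pi_v}\,P(u,v)=\sqrt{\pi_u\pi_v}+(1-\pi_u)(1-\pi_v)G(u,v),$$
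$$\sqrt{\pi_u/\pi_v}\,\hat P(u,v)=\sqrt{\pi_u\pi_v}\,\frac{\hat\pi_v}{\pi_v}+\frac{k\pi_u}{\hat k\hat\pi_u}(1-\hat\pi_u)(1-\hat\pi_v)\hat G(u,v).$$
By (9), corresponding terms differ only by the replacement of $G$ with $\hat G$, and by multiplication with diagonal matrices of the form $I+O(\eta)$. The lemma follows from (8). ∎

### C. Proof of Theorem 1 and Corollary 4

We first show that silences at different nodes are only weakly correlated.

**Lemma 6.** *Place $k$ points independently with a common law $p$, where $p(u)\le1/2$ for $u\in U$. Let $Z(u)$ indicate that $u$ receives no point. Then, for all real $x_u$,*
$$\operatorname{Var}\Big(\sum_ux_uZ(u)\Big)\le3\sum_ux_u^2\operatorname{Var}Z(u).$$

*Proof.* Put $o_u=p(u)/(1-p(u))\le1$. For $u\ne v$,
$$\frac{|\operatorname{Cov}(Z(u),Z(v))|}{\mathbb EZ(u)\,\mathbb EZ(v)}=1-(1-o_uo_v)^k\le ko_uo_v,\qquad \frac{\operatorname{Var}Z(u)}{(\mathbb EZ(u))^2}=(1+o_u)^k-1\ge ko_u.$$
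So the covariance is at most $\sqrt{o_uo_v\operatorname{Var}Z(u)\operatorname{Var}Z(v)}$ in absolute value. Apply Cauchy–Schwarz and $\sum_uo_u\le2$. ∎

In particular, $\|\mathbb E\,\xi_t\xi_t^T\|\le3$. The next lemma is the key estimate: the weights $\Gamma$ keep the variance bounded however large the load is.

**Lemma 7.** *Let $F=\Gamma\circ(\xi_1\xi_2^T)$. Then $\|\mathbb EFF^T\|$ and $\|\mathbb EF^TF\|$ are both $O(n+1/(k\pi_\star))$.*

*Proof.* Fix a unit vector $x$, and put $Y_v=\sum_ux_u\Gamma(u,v)\xi_1(u)$. By (6) and the symmetry between the chains,
$$\mathbb E\|F^Tx\|^2=\sum_v\mathbb E[\xi_2(v)^2Y_v^2]\le\sum_v\mathbb E[Y_v^2\mid Z_2(v)=1]+\sum_v\mathbb E[Y_v^2\mid X_2^{(1)}=v].\tag{10}$$

*First sum.* Given $Z_2(v)=1$, the positions at time $1$ are independent with law
$$p(u)=\frac{\pi_u(1-P(u,v))}{1-\pi_v}\le\frac32\pi_u\le\frac12.$$
Node $u$ is then silent with probability $q(u)R(u,v)$. By concavity of $y\mapsto1-(1-y)^k$, it is active with probability at most $\frac32(1-q(u))$.

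So $\xi_1(u)$ has conditional mean $(R(u,v)-1)/s_u$, and conditional variance at most $\frac32R(u,v)$. By (7), $\Gamma^2R=O(1)$, and Lemma 6 shows that $Y_v$ has conditional variance $O(1)$. By Cauchy–Schwarz, (5) and (7), its squared conditional mean is at most
$$\sum_u\frac{\Gamma(u,v)^2(R(u,v)-1)^2}{s_u^2}\le C\sum_u\frac{|c(u,v)|}{\pi_u}\le C\sum_u(P(u,v)+\pi_v).$$
Summing over $v$ bounds the first sum in (10) by $O(n)$.

*Second sum.* Given $X_2^{(1)}=v$, the position $X_1^{(1)}$ has law $P^*(v,u)=\pi_uP(u,v)/\pi_v$. The other chains remain independent and stationary.

Replace $X_1^{(1)}$ by an independent $\tilde X\sim\pi$, and let $\tilde Y_v$ be the resulting value of $Y_v$. Lemma 6 gives $\mathbb E\tilde Y_v^2\le27$. Let $Z^\circ(u)$ indicate that chains $2,\dots,k$ avoid $u$ at time $1$. Then
$$Y_v-\tilde Y_v=y(\tilde X)-y(X_1^{(1)}),\qquad y(u)=\frac{x_u\Gamma(u,v)Z^\circ(u)}{q(u)s_u},$$
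where $y=0$ outside $U$. Since $\mathbb EZ^\circ(u)=q(u)/(1-\pi_u)$ and $1/(q(u)s_u^2)=1+s_u^{-2}$, we have $\mathbb E\,y(u)^2\le Cx_u^2(1+1/(k\pi_u))$. The second sum is therefore at most
$$Cn+C\sum_ux_u^2\Big(1+\frac1{k\pi_u}\Big)\sum_v\big(\pi_u+P^*(v,u)\big).$$
The inner sum is at most $2\min\{n,\pi_u/\pi_\star\}$, which gives the required bound.

Reversing time transposes $F$ and preserves $\pi$, so the same argument bounds $\mathbb EF^TF$. ∎

As in [1], we use the matrix Bernstein inequality of Neeman, Shi and Ward [13]. We state it for rectangular matrices, which follows by symmetric dilation.

**Theorem 8 ([13]).** *Let $(Y_t)$ be a stationary finite Markov chain whose transition operator has $L^2$ norm $\sigma<1$ on mean-zero functions. Let $f$ take values in real matrices with at most $d$ rows and columns. Suppose that $\mathbb Ef=0$, $\|f\|\le A$ and $\max\{\|\mathbb Eff^T\|,\|\mathbb Ef^Tf\|\}\le\nu$. Then, for $y>0$,*
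$$\mathbb P\Big[\Big\|\sum_{t=1}^Tf(Y_t)\Big\|\ge y\Big]\le8d^2\exp\Big(-\frac{c_0(1-\sigma)y^2}{T\nu+Ay}\Big).$$

*Proof of Theorem 1.* Let $\mathbf X_t$ be the vector of all $k$ positions. Its transition operator $P^{\otimes k}$ has norm $\sigma_2$ on mean-zero functions.

The pairs $(\mathbf X_t,\mathbf X_{t+1})$ with $t$ odd form a stationary Markov chain, and so do those with $t$ even. The norm of each on mean-zero functions is at most $\sigma_2$, because one step of $P^{\otimes k}$ separates consecutive pairs. Note that $1-\sigma_2\ge\lambda/2$.

Apply Theorem 8 on each parity class to the functions
$$\Gamma\circ(\xi_t\xi_{t+1}^T)-\mathbb EF,\qquad \xi_t,\qquad \xi_{t+1},\qquad \xi_t(u)/s_u\quad(u\in U).$$
By Lemmas 6 and 7, (5) and (6), in every case we may take
$$\nu=C\Big(n+\frac1{k\pi_\star}\Big),\qquad A=C\Big(n\kappa\rho+\frac1{\pi_\star}\Big).$$
Choose $y=\epsilon'T/(2\kappa)$, where $\epsilon'$ is a small constant multiple of $\epsilon$. Since $\rho\epsilon\le1$, we have $Ay\le CT(n+\epsilon/\pi_\star)$. A union bound gives
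$$\mathbb P[\eta>\epsilon']\le Cn^3\exp\Big(-\frac{c_0\lambda T\epsilon^2}{\kappa^2(n+(\epsilon+1/k)/\pi_\star)}\Big)\le\delta.$$
Lemma 5 completes the proof. ∎

*Proof of Corollary 4.* At every step, mark each chain independently with probability $\theta=1/(3r)$. The marked counts can be simulated from the observed counts by binomial thinning, and $k$ is known from the counts.

A position together with its mark is a Markov chain on $V\times\{0,1\}$ with gap $\lambda$. On $U=V\times\{1\}$, its stationary probabilities are $\theta\pi_u$ and its transition submatrix is $\theta P$. Its load on $U$ is $\theta\rho\le1/3$, so (2) holds there.

Apply Theorem 1 on $U$ with accuracy $\theta\epsilon\sqrt{\pi_\star/\pi^\star}$, and divide the output by $\theta$. Since $1/(k\theta)\le3$, the last factor in that theorem is at most $5/\pi_\star$. ∎

### D. Proof of Theorem 2

We use the following form of Tropp's matrix Freedman inequality.

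**Theorem 9 (from [14, Cor. 1.3]).** *Let $\Delta_1,\dots,\Delta_r$ be $d_1\times d_2$ martingale differences. Suppose that, almost surely, $\|\Delta_i\|\le A'$, that $\mathbb P_{i-1}[\|\Delta_i\|>A]\le p$, and that $\sum_i\mathbb E_{i-1}\Delta_i\Delta_i^T$ and $\sum_i\mathbb E_{i-1}\Delta_i^T\Delta_i$ have norm at most $\nu$. Then, for $x>0$, except with probability $rp+(d_1+d_2)e^{-x}$,*
$$\Big\|\sum_i\Delta_i\Big\|\le C(\sqrt{\nu x}+Ax)+rA'p.$$

The cited result is the case $p=0$. For general $p$, apply it to the conditionally centred versions of $\Delta_i\mathbb 1\{\|\Delta_i\|\le A\}$. This does not increase the second moments, and each centring term has norm at most $A'p$.

Set
$$\Lambda=kT/\delta,\qquad \ell=\ln\Lambda,\qquad m=\lceil40\ell\rceil t_{\rm mix},\qquad \beta=2\kappa(1+\rho)^2.$$
Since $g_u\ge2/3$, the hypothesis of Theorem 2 implies that $\Lambda$ is large, that $m\le T$, and that $n$, $1/\pi_\star$ and $\beta$ are at most $\Lambda$.

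The idea is to bound the data from one window of length $m$ by revealing the chains one at a time, each with its whole trajectory.

**Lemma 10.** *Let $\Xi$ be the matrix with rows $\xi_1^T,\dots,\xi_{m+1}^T$. Then $\|\Xi\|^2\le C\beta\tau\ell^4$, except with probability $\Lambda^{-18}$.*

*Proof.* Telescoping the product $Z_t(u)/q(u)=\prod_i\mathbb 1\{X_t^{(i)}\ne u\}/(1-\pi_u)$ gives $\Xi=\sum_{i=1}^k\Delta_i$, where
$$\Delta_i(t,u)=M_i(t,u)\frac{\pi_u-\mathbb 1\{X_t^{(i)}=u\}}{\sqrt{\pi_u}},\qquad M_i(t,u)=\frac{\sqrt{\pi_u}\,\mathbb 1\{X_t^{(j)}\ne u\text{ for all }j<i\}}{(1-\pi_u)^is_u}.$$
The matrix $M_i$ is determined by the first $i-1$ trajectories, so the $\Delta_i$ are martingale differences. By (5),
$$M_i(t,u)^2\le\pi_u(1+s_u^2)(1+s_u^{-2})\le(1+2\kappa\rho)(1+\rho)/k\le\beta/k.$$

Let $x\in\mathbb R^U$ and $y\in\mathbb R^{m+1}$ be unit vectors. Bounding each variance by a second moment gives
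$$\mathbb E_{i-1}\|\Delta_ix\|^2\le\sum_{t,u}x_u^2M_i(t,u)^2\le(m+1)\beta/k.$$
On the other side,
$$\mathbb E_{i-1}\|\Delta_i^Ty\|^2=\sum_{u,t,t'}y_ty_{t'}M_i(t,u)M_i(t',u)\big(P^{|t-t'|}(u,u)-\pi_u\big)\le\frac{2\beta}k\sum_ug_u.$$
We may therefore take $\nu=C\beta\tau\ell$.

Let $N_i(u)$ count the visits of chain $i$ to $u$ in the window. The matrix with entries $\mathbb 1\{X_t^{(i)}=u\}/\sqrt{\pi_u}$ has orthogonal columns. The matrix with entries $\sqrt{\pi_u}$ has norm at most $\sqrt{m+1}$. Hence
$$\|\Delta_i\|^2\le\frac{2\beta}k\Big(m+1+\max_u\frac{N_i(u)}{\pi_u}\Big).$$

From any starting state, the expectation of $N_i(u)$ is at most $\mu_u=(m+1)\pi_u+g_u$, and $\mu_u\ge1$. Apply Markov's inequality, restarting the chain after every $\lceil e\mu_u\rceil$ visits. This gives $\mathbb P[N_i(u)\ge j\lceil e\mu_u\rceil]\le e^{-j}$ for integers $j\ge1$.

Thus $\|\Delta_i\|^2\le C\beta\tau\ell^2$ except with conditional probability $\Lambda^{-20}$, and $\|\Delta_i\|\le\Lambda^5$ always. Apply Theorem 9 with $x=25\ell$. ∎

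*Proof of Theorem 2.* We use the standard method of alternating blocks [15]. Let $\zeta_t=(1,\xi_t,\xi_{t+1})\in\mathbb R^{2n+1}$. Lemma 6 gives $\mathbb E\zeta_t\zeta_t^T\preceq6I$.

Split $\{1,\dots,T\}$ into consecutive intervals $I_j$ of length $m$, the last possibly shorter, and put $Q_j=\sum_{t\in I_j}\zeta_t\zeta_t^T$. By Lemma 10, $\|Q_j\|\le B:=C\beta\tau\ell^4$ except with probability $\Lambda^{-18}$. We may assume $B\ge6m$. By (6), $\|Q_j\|\le\Lambda^5$ always. Since $Q_j\succeq0$,
$$\mathbb EQ_j^2\preceq B\,\mathbb EQ_j+\Lambda^{-8}I\preceq7B|I_j|\,I.$$

Blocks of equal parity are separated by at least $m$ steps. After $m$ steps, each chain is within total variation $2^{-m/t_{\rm mix}}$ of stationarity [12, Ch. 4]. So the blocks of either parity can be coupled with independent copies, except with probability $kT2^{-40\ell}$.

Apply Theorem 9 to the centred copies, with $x=25\ell$, and note that $B\ell\le T$. With probability at least $1-\delta$,
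$$\omega:=\Big\|\frac1T\sum_{t=1}^T\zeta_t\zeta_t^T-\mathbb E\zeta_1\zeta_1^T\Big\|\le C\sqrt{B\ell/T}.$$

The deviation matrix contains $a$, $b$ and $H$ as submatrices, so their norms are at most $\omega$. By (7), $|\Gamma-1|\le\frac43\rho|G|$ entrywise. Hence (8) gives $\|\Gamma\circ H\|\le(1+6\rho)\omega$.

The identity $\xi_t(u)^2=1+(s_u-1/s_u)\xi_t(u)$ gives $|s_u-1/s_u||a(u)|\le\omega$. Considering $s_u\le1$ and $s_u>1$ separately, we obtain $|a(u)|/s_u\le2\omega$.

Altogether,
$$\eta^2\le C\kappa^3(1+\rho)^4\frac{\tau\ell^5}T\le C\kappa^4\frac{\tau\ell^5}T,$$
because $(1+\rho)^4=O(\kappa)$. Lemma 5 completes the proof. ∎

### E. Proof of Theorem 3

We perturb the uniform chain on pairs of nodes, in the manner of Paninski [16]. Split $V$ into halves $V_1,V_2$, and split each half into $N=n/4$ pairs. Give the two nodes of each pair the signs $\chi=+1$ and $\chi=-1$.

For $\omega\in\{\pm1\}^N$, let $\varphi_\omega$ equal $\omega_p\chi$ on the $p$-th pair of $V_1$, and zero on $V_2$. Let $\psi$ equal $\chi$ on $V_2$, and zero on $V_1$. With $\gamma=5\epsilon\le1/4$, define
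$$P_\omega(u,v)=\frac{1+\gamma\varphi_\omega(u)\psi(v)}n.$$
Each $P_\omega$ is doubly stochastic, with $\sigma_2=\gamma/2$.

By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ vectors $\omega$ at pairwise Hamming distance at least $N/4$. For any two of them,
$$\|P_\omega-P_{\omega'}\|=\frac\gamma n\|\varphi_\omega-\varphi_{\omega'}\|\|\psi\|\ge\frac\gamma2>2\epsilon.\tag{11}$$

Let $\mathbb P_\omega$ be the law of the trajectories under $P_\omega$. Let $\mathbb P_0$ be the law under which all positions are independent and uniform. The next lemma measures how little one on/off snapshot reveals about the signs.

**Lemma 11.** *Under $\mathbb P_0$, fix a time, and let $m$ be the number of chains in $V_1$. Let $e_j$ be the $j$-th elementary symmetric polynomial in the values of $\varphi_\omega$ at their positions. Let $\alpha_j$ be the conditional expectation of $e_j$, given the number of chains in each pair of $V_1$ and the silence indicators on $V_1$. Then*
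$$\mathcal A:=\sum_{j=1}^m\gamma^j\alpha_j^2\Big/\binom mj\qquad\text{satisfies}\qquad \mathbb E_0\mathcal A\le C\gamma/\kappa.$$
*The same holds for $V_2$ and $\psi$.*

*Proof.* Condition on the pair counts $h_1,\dots,h_N$. Listed pair by pair, the values of $\varphi_\omega$ are independent uniform signs. For an occupied pair $p$, the observation $Y_p$ says whether its signs are all positive, all negative, or mixed. The $Y_p$ are independent.

For $1\le i\le h_p$, let $f_{p,i}$ be the conditional expectation, given $Y_p$, of the $i$-th elementary symmetric polynomial in the signs of pair $p$. It has mean zero. With probability $2^{1-h_p}$ the signs agree, and then $|f_{p,i}|=\binom{h_p}i$. For $h_p\ge2$, the mixed outcome has probability at least $1/2$, and the value there is determined by the zero mean. Hence
$$\mathbb Ef_{p,i}^2\le4\cdot2^{-h_p}\binom{h_p}i^2.$$

Let $e^{(p)}_j$ be the elementary symmetric polynomials in the signs outside pair $p$. They are orthogonal, with second moments $\binom{m-h_p}j$. Writing $\mathbb E_p$ for the average over $Y_p$ alone, we have
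$$\alpha_j-\mathbb E_p\alpha_j=\sum_{i\ge1}f_{p,i}\,\mathbb E\big[e^{(p)}_{j-i}\mid (Y_{p'})_{p'\ne p}\big].$$
Since $\mathbb E\alpha_j=0$, the Efron–Stein inequality gives $\mathbb E\alpha_j^2\le\sum_p\mathbb E(\alpha_j-\mathbb E_p\alpha_j)^2$. Removing the conditional expectation by Jensen's inequality, and using orthogonality, we get
$$\mathbb E\alpha_j^2\le4\sum_p\sum_{i=1}^{h_p}2^{-h_p}\binom{h_p}i^2\binom{m-h_p}{j-i}.$$
For $i\le h_p$ we have $\binom{m-h_p}{j-i}/\binom mj\le\binom{m-i}{j-i}/\binom mj=\binom ji/\binom mi$. Also $\sum_j\gamma^j\binom ji=\gamma^i(1-\gamma)^{-i-1}$. Averaging over the pair counts given $m$ therefore yields
$$\mathbb E_0[\mathcal A\mid m]\le4N\sum_{i=1}^m\frac{\gamma^i}{(1-\gamma)^{i+1}}\cdot\frac{\mathbb E\big[2^{-h}\binom hi^2\big]}{\binom mi},\qquad h\sim\operatorname{Bin}(m,1/N).$$

Let $h'\sim\operatorname{Bin}(m-i,1/N)$ and $x=1/(1+\rho)$. Using $\binom si\le x^{-i}(1+x)^s$, we bound the last ratio by
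$$N^{-i}\,\mathbb E\Big[2^{-(i+h')}\binom{i+h'}i\Big]\le(Nx)^{-i}\,\mathbb E\Big(\frac{1+x}2\Big)^{i+h'}\le(Nx)^{-i}\Big(1-\frac{1-x}{2N}\Big)^m.$$
Since $m\sim\operatorname{Bin}(k,1/2)$, the last factor has expectation $(1-(1-x)/n)^k\le e^{1-\rho}$.

Our assumptions give $Nx\ge1$ and $\gamma/(1-\gamma)\le1/3$. Summing the geometric series, we find $\mathbb E_0\mathcal A\le C\gamma(1+\rho)e^{-\rho}$. Finally, $\kappa(1+\rho)e^{-\rho}=(1-e^{-\rho})(1+\rho)/\rho\le2$. ∎

*Proof of Theorem 3.* Give the estimator additional information $\mathcal G$: the half occupied by each chain at each time, and the number of chains in each pair at each time. The density of $\mathbb P_\omega$ with respect to $\mathbb P_0$ is
$$\prod_{t=1}^T\prod_{i=1}^k\Big(1+\gamma\varphi_\omega(X_t^{(i)})\psi(X_{t+1}^{(i)})\Big).$$
Its $t$-th factor involves only positions in $V_1$ at time $t$ and positions in $V_2$ at time $t+1$. These groups of positions are disjoint for different $t$, and each factor averages to one over the signs.

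Consequently, $\mathcal G$ has the same law under $\mathbb P_\omega$ and $\mathbb P_0$. Given $\mathcal G$, the observations $O_t=(Z_t|_{V_1},Z_{t+1}|_{V_2})$ are independent under both laws. The remaining observations, $Z_1|_{V_2}$ and $Z_{T+1}|_{V_1}$, are conditionally independent of these and have the same conditional law in both cases.

Let $L_t$ be the likelihood ratio of $O_t$ given $\mathcal G$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the divergence of the augmented data under $\mathbb P_\omega$ from that under $\mathbb P_0$ is at most $\sum_t\mathbb E_0(L_t-1)^2$.

Fix $t$. Let $m$ be the number of chains in $V_1$ at time $t$, let $m'$ be the number in $V_2$ at time $t+1$, and let $m''$ be the number counted in both. Let $\alpha_j,\mathcal A$ and $\alpha'_j,\mathcal A'$ be the corresponding quantities from Lemma 11.

Under $\mathbb P_0$, given $\mathcal G$ and $O_t$, the two families of positions are independent and each is exchangeable. Expanding the $t$-th factor of the density gives
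$$L_t-1=\sum_{j=1}^{m''}\gamma^j\binom{m''}j\frac{\alpha_j}{\binom mj}\frac{\alpha'_j}{\binom{m'}j}.$$
Since $\binom{m''}j^2\le\binom mj\binom{m'}j$, Cauchy–Schwarz gives $(L_t-1)^2\le\mathcal A\mathcal A'$. The two factors depend on different times, so they are independent under $\mathbb P_0$. By Lemma 11, the total divergence is at most $CT\gamma^2/\kappa^2$.

By (11), the assumed estimator identifies $\omega$ within the packing with probability at least $1/2$. Fano's inequality [17] then requires
$$CT\gamma^2/\kappa^2\ge N/16-\ln2\ge n/128.$$
Substituting $\gamma=5\epsilon$ proves the theorem. ∎

## REFERENCES

[1] J. Martin, T. Pryer, and L. Zanetti, "Wireless network topology inference: A Markov chains approach," arXiv:2501.17532, 2025.

[2] P. Tilghman and D. Rosenbluth, "Inferring wireless communications links and network topology from externals using Granger causality," in *Proc. MILCOM*, 2013.

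[3] E. Testi and A. Giorgetti, "Blind wireless network topology inference," *IEEE Trans. Commun.*, vol. 69, no. 2, pp. 1109–1120.

[4] G. Bernstein and D. Sheldon, "Consistently estimating Markov chains with noisy aggregate data," in *Proc. AISTATS*, 2016.

[5] H. Gupta, M. Mandjes, L. Ravner, and J. Wang, "Uncovering the topology of an infinite-server queueing network from population data," arXiv:2506.07057, 2025.

[6] G. Wolfer and A. Kontorovich, "Estimating the mixing time of ergodic Markov chains," in *Proc. COLT*, 2019.

[7] S. O. Chan, Q. Ding, and S. H. Li, "Learning and testing irreducible Markov chains via the $k$-cover time," in *Proc. ALT*, 2021.

[8] E. Bensimon, A. Kontorovich, and G. Wolfer, "Mixing-agnostic estimation of Markov chains," arXiv:2612.27428, 2026.

[9] P. Hall, *Introduction to the Theory of Coverage Processes*. Wiley, 1988.

[10] N. H. Bingham and S. M. Pitts, "Non-parametric estimation for the M/G/∞ queue," *Ann. Inst. Statist. Math.*, vol. 51, no. 1, pp. 71–97, 1999.

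[11] K.-Y. Whang, B. T. Vander-Zanden, and H. M. Taylor, "A linear-time probabilistic counting algorithm for database applications," *ACM Trans. Database Syst.*, vol. 15, no. 2, 1990.

[12] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[13] J. Neeman, B. Shi, and R. Ward, "Concentration inequalities for sums of Markov-dependent random matrices," *Inf. Inference*, vol. 13, no. 4, iaae032, 2024.

[14] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, pp. 262–270, 2011.

[15] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, no. 1, 1994.

[16] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
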